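# The Statistical and Computational Price of an Unknown Task Graph in Multitask Learning with Sparse Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Related learning tasks often differ in only a few coefficients. Existing guarantees for noisy data either require the graph of related tasks to be known or pay a factor equal to its diameter. We determine when this loss can be avoided. Consider $M$ tasks in dimension $d$, with $n$ samples each, joined by a graph of diameter $D$ whose edges change at most $s$ coefficients. Not knowing the graph is statistically free: apart from the cost of one shared vector, every task can be estimated with squared error $s/n$, up to logarithms. For polynomial-time methods the rate becomes $(s+\min\{Ds,s\sqrt M,\sqrt d\})/n$, up to subpolynomial factors. We attain it with an adaptive procedure named CAPTURE, which pools tasks hierarchically under a capped distance. A matching lower bound follows from planted clique conjectures. It covers Gaussian classification at all nontrivial sample sizes, and linear regression once $n\ge\min\{D^2s^2,s^2M,d\}$.

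## 1 Introduction

Many applications call for fitting a large number of related models, each to a small dataset. Devices, regions and successive versions of a product may share most coefficients with a few neighbours while having little in common with distant members of the collection. Multitask learning can exploit such local similarity, but the neighbours are rarely identified in advance.

Richards, Negahban and Rebeschini (2021) formalized this setting. Their $M$ tasks lie on a graph of diameter $D$, one coefficient vector is $s_0$-sparse, and adjacent vectors differ in at most $s$ entries. Without noise, they recover all vectors from about $s_0+M^2Ds$ samples and do not need the graph. With noise, their guarantee requires a known tree and about $M^2s$ samples per task, and they leave the extension of their noiseless analysis to future work.

A second line of work needs no graph because it compares every task with a common centre (Xu and Bastani, 2025; Huang et al., 2025; Li and Li, 2026). In the graph model a task can differ from the centre in $Ds$ entries, so these results give an average squared error of about $(d/M+Ds)/n$. On a long chain this is no better than fitting each task separately. It is therefore natural to ask for the best accuracy under noise when the graph is unknown, and whether it can be reached efficiently.

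We answer both questions. Let
$$
\kappa=\min\{Ds,\ s\sqrt M,\ \sqrt d\}.
$$
Up to factors $(dM)^{o(1)}$, the optimal squared error per task is as follows.

| | Graph known | Graph unknown |
|---|---|---|
| All estimators | $(s_0/M+s)/n$ | $(s_0/M+s)/n$ |
| Polynomial time | $(s_0/M+s)/n$ | $(s_0/M+s+\kappa)/n$ |

The last entry is attained by a method we call CAPTURE, for **CAP**ped-distance **T**ransfer under **U**nknown **RE**lations. For $M=d$ tasks on a chain in unknown order, with polylogarithmic $s$, it reduces the centre-based bound $d/n$ to $\sqrt d/n$. The statistical limit in this example is $1/n$.

Several neighbouring problems have been studied. Denoising on a known graph is well understood (Fan and Guan, 2018). Flammarion, Mao and Rigollet (2019) studied shape-constrained matrices with unknown row order, and Pilliat, Carpentier and Verzelen (2024) attained the worst-case isotonic rate efficiently. Planted clique barriers are known for submatrix detection (Ma and Wu, 2015) and for adaptation in pairwise comparisons (Shah, Balakrishnan and Wainwright, 2019). Kong et al. (2020) cluster regression tasks by estimated distances when there are few distinct coefficient vectors. Our model has no shape constraint, cluster structure or minimum signal strength.

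The contributions are threefold. First, an estimator that does not know the graph matches the known-graph rate for all tasks simultaneously. Second, CAPTURE attains the polynomial-time rate for all tasks without knowing $s_0$, $s$ or $D$. Third, under planted clique conjectures, no efficient method improves this rate polynomially, even for the average task. In linear regression with $n<\kappa^2$ we prove only a weaker lower bound, with $\sqrt n$ in place of $\kappa$.

Section 2 describes the method, and Section 3 applies it to two models. Section 4 states the theory, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

Task $v\in[M]$ has a parameter $\theta_v\in\mathbb R^d$ and $n$ observations. Assume $M\ge2$ and $N=dM\ge10$. Put $\lambda^2=C_0\log N$ for a large absolute constant $C_0$, and $q=\lceil\log_2M\rceil+3$.

The method uses the data through $q$ summaries per task. Conditionally on the responses, these are independent and satisfy
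$$
z_v^{(i)}\sim \mathcal N\big(\theta_v+\tau b_v^{(i)},\,\tau^2\Gamma_v^{(i)}\big),\qquad
\|b_v^{(i)}\|\le\lambda,\quad \Gamma_v^{(i)}\preceq I,\quad \operatorname{tr}(I-\Gamma_v^{(i)})\le1. \tag{1}
$$
Here $\tau^2\asymp q/n$ is known, while $b_v^{(i)}$ and $\Gamma_v^{(i)}$ are unknown. Section 3 constructs the summaries.

### 2.1 Capped Distance for Partial Similarity

Euclidean distance is a poor guide to transferability, because one large discrepancy can hide agreement in all other coordinates. We use
$$
\|x\|_{[k]}^2=\sum_j\min\{x_j^2,\tau^2/k\}.
$$
This is the ideal risk of keeping or discarding each coordinate when $k$ tasks are averaged (Donoho and Johnstone, 1994). A vector with $ks$ nonzero entries has $\|x\|_{[k]}^2\le s\tau^2$, whatever their sizes. We write $\mathcal S_k$ for coordinatewise soft thresholding at $2\lambda\tau/\sqrt k$.

### 2.2 Hierarchical Pooling without a Graph

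Fix a coordinate set $F\subseteq[d]$ and let $B=\lceil e^{\sqrt{\log M}}\rceil$. We build nested partitions of the tasks, starting from singletons at level $0$. Each group at level $\ell+1$ is a union of between $B$ and $2B-1$ groups at level $\ell$, called its children.

For an array $(w_v)$, set $\bar w_{\{v\}}=w_v$, and let $\bar w_A$ be the unweighted mean over the children of $A$. At level $\ell$, the squared weights that $\bar w_A$ gives to individual tasks sum to some $\nu_A\le B^{-\ell}$.

While level $\ell$ has at least $B$ groups, do the following.

1. Add independent $\mathcal N(0,\tau^2(B^{-\ell}-\nu_A)I)$ noise to $\bar z_A^{(\ell+4)}$, obtaining $\tilde z_A$. Compute $\Delta(A,A')=\|(\tilde z_A-\tilde z_{A'})_F/\sqrt2\|_{[B^\ell]}^2$.
2. Give each group $A$ a list consisting of $A$ and its $B-1$ nearest other groups under $\Delta$.
3. Choose a maximal family of disjoint lists. Attach each uncovered group to a chosen list that meets its own list.
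4. Split each resulting cluster into blocks of between $B$ and $2B-1$ groups. These form level $\ell+1$.

Let $L$ be the last level, and let $A_\ell$ be the level-$\ell$ group containing $v$. Define
$$
\hat\theta_v(F)=\sum_{\ell<L}\mathcal S_{B^\ell}\big(\bar z^{(2)}_{A_\ell}-\bar z^{(2)}_{A_{\ell+1}}\big)+\mathcal S_{B^L}\big(\bar z^{(2)}_{A_L}\big). \tag{2}
$$
CAPTURE runs this procedure with $F=[d]$ and with
$$
\hat F=\Big\{j:\ \sum_v\Big(z^{(1)}_{v,j}-\frac1M\sum_u z^{(1)}_{u,j}\Big)^2>\tau^2\big(M+7\lambda^2\sqrt M\big)\Big\}.
$$
For each $v$ it returns whichever estimate is closer to $z_v^{(3)}$ in Euclidean norm.

**Remark 1.** Steps 2 and 3 are a form of clustering with a minimum cluster size (Aggarwal et al., 2006). Formula (2) resembles wavelet shrinkage on a data-driven tree (Gavish, Nadler and Coifman, 2010), and $\hat F$ is variance screening (Johnstone and Lu, 2009). The procedure does not try to recover the task graph, which need not be identifiable.

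## 3 Implementation through Gaussian Summaries

Split each task's sample into $q$ batches of size $n'=\lfloor n/q\rfloor$. Each batch gives one summary. In both examples, CAPTURE takes $O(Mnd+M^2d)$ operations, up to logarithms.

### 3.1 Example: Linear Regression

Let $x\sim\mathcal N(0,I_d)$ and $y=x^\top\theta_v+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma_v^2)$ and unknown $\sigma_v>0$. Responses are scaled so that $a_v=\|\theta_v\|^2+\sigma_v^2\le1$. For a batch $(X,Y)$, Gaussian conditioning gives
$$
\frac{X^\top Y}{n'}\,\Big|\,Y\ \sim\ \mathcal N\Big(\frac{\|Y\|^2}{n'a_v}\theta_v,\ \frac{\|Y\|^2}{n'^2}\big(I-\theta_v\theta_v^\top/a_v\big)\Big).
$$
If $n'\ge\lambda^2$, then $|\|Y\|^2/(n'a_v)-1|\le\lambda/\sqrt{n'}\le1$ except with probability $2e^{-\lambda^2/8}$. On this event, take $\tau^2=2/n'$ and add independent $\mathcal N(0,(\tau^2-\|Y\|^2/n'^2)I)$ noise. The result satisfies (1).

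**Remark 2.** Suppose instead that each full design satisfies $X^\top X\succeq cnI$ and the noise variance is known. Least squares estimates can then be made isotropic by adding noise and split into $q$ independent Gaussian copies. Our upper bounds thus also hold for such designs, with no bound on $\|\theta_v\|$.

### 3.2 Example: Logistic Regression with Gaussian Classes

Let $y$ be uniform on $\{-1,1\}$ and $x\mid y\sim\mathcal N(y\theta_v,I_d)$. The log-odds of $y=1$ equal $2x^\top\theta_v$. The batch mean of $yx$ satisfies (1) with $\tau^2=1/n'$, $b=0$ and $\Gamma=I$. No bound on $\|\theta_v\|$ is needed.

## 4 Theoretical Results

Section 4.1 gives the statistical rates, and Section 4.2 gives the polynomial-time rates. The symbols $c$ and $C$ denote positive absolute constants.

**Assumption 1 (True model).** Some $\theta_v$ has at most $s_0\le d$ nonzero entries. There is a connected graph $G$ on $[M]$, of diameter at most $D$, with $\|\theta_u-\theta_v\|_0\le s$ on every edge. Here $1\le s\le d$.

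**Assumption 2 (Sampling).** All observations are independent and follow the model of Section 3.1 or that of Section 3.2, with $n\ge2q\lambda^2$.

Assumption 1 is the model of Richards et al. (2021), and it permits dense parameters when $s_0=d$. Assumption 2 asks for only about $\log^2N$ samples per task.

We say that an estimator *attains rate $r$* if $M^{-1}\sum_v\|\hat\theta_v-\theta_v\|^2\le r$ with probability at least $0.9$, for all parameters allowed in the given sampling model. Our lower bounds concern this average loss, while our upper bounds control the worst task.

### 4.1 Statistical Rates

#### 4.1.1 Oracle results with known $G$

**Theorem 1 (Oracle rate).** *Under Assumptions 1 and 2, a polynomial-time estimator that is given $G$ satisfies*
$$
\max_v\|\hat\theta_v-\theta_v\|^2\le \frac{C\log^4N}{n}\Big(\frac{s_0}M+s\Big) \tag{3}
$$
*with probability at least $1-1/N$. If $n\ge s_0/M+s$, no estimator attains rate $c(s_0/M+s)/n$, even when $G$ is known.*

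Theorem 1 follows from standard thresholding and testing arguments. It serves as the benchmark.

#### 4.1.2 Adaptive results with unknown $G$

**Theorem 2 (Statistical adaptation).** *Under Assumptions 1 and 2, an estimator that uses none of $G,s_0,s,D$ satisfies (3) with probability at least $1-1/N$.*

The estimator searches over nested sets of tasks and takes exponential time. Choosing $k$ additional tasks has entropy at most $k\log M$. The choice is validated on an average of $k$ tasks, so its statistical cost does not grow with $k$.

### 4.2 Polynomial-Time Rates

**Theorem 3 (Efficient estimation).** *Under Assumptions 1 and 2, with probability at least $1-1/N$, CAPTURE satisfies*
$$
\max_v\|\hat\theta_v-\theta_v\|^2\le \frac{e^{C\sqrt{\log M}}\log^3N}{n}\Big(\frac{s_0}M+s+\min\{Ds,s\sqrt M,\sqrt d\}\Big).
$$

To show that the extra term is necessary, we use the planted clique conjecture and its bipartite version, both discussed by Brennan and Bresler (2020). As usual for reductions to Gaussian models, algorithms are randomized and may sample and operate on real numbers. Parameter sequences are efficiently computable.

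**Assumption 3 (Hardness).** For every fixed $\gamma>0$, no polynomial-time test has type I plus type II error eventually below $1/2$ in the following problems.

(i) *Planted clique.* Distinguish $G(m,1/2)$ from the same graph with a uniformly placed clique of size $k\le m^{1/2-\gamma}$.

(ii) *Bipartite planted clique.* Distinguish an $m\times p$ matrix of fair bits from the same matrix with a uniformly placed $k\times K$ block of ones. Here $m$ and $p$ are polynomially related, $k\le m^{1/2-\gamma}$ and $K\le p^{1/2-\gamma}$.

Let $d_*=d$ for the model of Section 3.2, and $d_*=\min\{d,n\}$ for that of Section 3.1.

**Theorem 4 (Computational lower bound).** *Fix $\varepsilon>0$. Consider parameters satisfying Assumption 2 with $N\to\infty$ and $s_0/M+s\le n\le N^{O(1)}$. Let*
$$
\kappa_*=\begin{cases}\min\{Ds,\sqrt{sM},\sqrt{d_*}\}&\text{under Assumption 3(i)},\\ \min\{Ds,s\sqrt M,\sqrt{d_*}\}&\text{under Assumption 3(ii)}.\end{cases}
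$$
*No polynomial-time estimator that is not given $G$ attains rate $N^{-\varepsilon}\kappa_*/n$ for all large $N$.*

Under Assumption 3(ii), $\kappa_*=\kappa$ in the classification model, and also in the linear model when $n\ge\kappa^2$. The latter condition always holds for $n\ge d$. Theorems 1, 3 and 4 then determine the polynomial-time rate up to $N^{o(1)}$. The ordinary planted clique conjecture suffices when $sM\ge d$ or $s=N^{o(1)}$.

Two consequences follow. For $D\le\min\{\sqrt M,\sqrt d/s\}$, the diameter factor paid by centre-based methods is computationally unavoidable, although Theorem 2 shows it to be statistically unnecessary. For $s\ge\sqrt d$, there is no polynomial gap on any graph.

**Remark 3.** If $s\ge\log^2N$ and $D=M-1$, Theorem 4 holds even when $G$ is promised to be a path. Losing the order of a sequence of tasks is enough to create the gap.

## 5 Conclusion

An unknown task graph costs only logarithmic factors statistically. For efficient methods it adds $\min\{Ds,s\sqrt M,\sqrt d\}/n$ to the error, subject to planted clique conjectures, and hierarchical pooling under a capped distance attains this rate.

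Some questions remain. The factor $e^{C\sqrt{\log M}}$ may be reducible to a power of $\log M$. For linear regression with $n<\kappa^2$, the computational bounds do not yet match. It would also be useful to remove the bound on the response variance when $n<d$.

## Supplementary Material

### A Preliminaries

In the upper-bound proofs we condition on the responses, assume (1), and rescale so that $\tau=1$. Each elementary event used below fails with probability at most $2e^{-\lambda^2/8}$. Their number, including those of Section 3.1, is at most a fixed power of $N$. For large $C_0$ they therefore hold together with probability at least $1-1/N$, and we work on their intersection.

Add and subtract an independent $\mathcal N(0,I-\Gamma_v^{(i)})$ vector. Its norm is at most $\lambda$ by Gaussian concentration, so
$$
z_v^{(i)}=\theta_v+g_v^{(i)}+e_v^{(i)},\qquad \|e_v^{(i)}\|\le2\lambda, \tag{4}
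$$
where the $g_v^{(i)}$ are independent standard Gaussian vectors. The term $e_v^{(i)}$ may depend on $g_v^{(i)}$.

A *$k$-average* is a convex combination whose squared weights sum to at most $1/k$. A *connected ordering from $v$* lists all tasks as $v_1=v,v_2,\dots$, with each later task adjacent in $G$ to an earlier one. Its first $a$ tasks agree outside a set of at most $(a-1)s$ coordinates.

**Lemma 1.** *The function $\|\cdot\|_{[k]}$ satisfies the triangle inequality, and $\|x\|_{[Bk]}\le\|x\|_{[k]}\le\sqrt B\|x\|_{[Bk]}$. If $B\le b\le2B$, then*
$$
\Big\|\frac1b\sum_{i=1}^bx_i\Big\|_{[Bk]}^2\le\frac2b\sum_{i=1}^b\|x_i\|_{[k]}^2. \tag{5}
$$

*Proof.* The map $u\mapsto\min\{|u|,k^{-1/2}\}$ is subadditive, so Minkowski's inequality gives the first claim. The second is immediate. For (5), consider one coordinate. If all $b$ entries have magnitude at most $k^{-1/2}$, apply Jensen's inequality. Otherwise the left contribution is at most $1/(Bk)\le2/(bk)$, which is at most the right contribution. ∎

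**Lemma 2.** *Let $w$ be a $k$-average of one family of summaries, or a difference of two such averages, with weights independent of that family. Let $x$ be the same combination of the parameters. Then $\|\mathcal S_k(w)-x\|\le4\lambda(1+\|x\|_{[k]})$.*

*Proof.* By (4) and Gaussian tails, $w=x+g+e$ with $\|g\|_\infty\le2\lambda/\sqrt k$ and $\|e\|\le4\lambda$. Coordinate $j$ of $\mathcal S_k(x+g)-x$ has magnitude at most $\min\{|x_j|,4\lambda/\sqrt k\}$. Finally, $\mathcal S_k$ is $1$-Lipschitz. ∎

**Lemma 3.** *Let $w$ be a fixed $k$-average of one family of summaries, with corresponding parameter average $\mu$. Consider at most $M^k$ candidate vectors, including a distinguished one $t_*$, all independent of that family. The candidate $\hat t$ nearest to $w$ satisfies $\|\hat t-\mu\|\le\|t_*-\mu\|+8\lambda$.*

*Proof.* By (4) and a union bound, every candidate $t$ satisfies
$$
\langle w-\mu,t-t_*\rangle\le\Big(2\lambda+\sqrt{(2k\log M+\lambda^2)/k}\Big)\|t-t_*\|\le4\lambda\|t-t_*\|,
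$$
with total failure probability at most $e^{-\lambda^2/2}$. Since $\hat t$ is nearest to $w$,
$$
\|\hat t-\mu\|^2-\|t_*-\mu\|^2\le2\langle w-\mu,\hat t-t_*\rangle\le8\lambda\big(\|\hat t-\mu\|+\|t_*-\mu\|\big).
$$
Dividing gives the claim. ∎

### B Proofs of Theorems 1 and 2

In this section $\bar z_A$ and $\bar\theta_A$ are ordinary means over $A$. Let $L_0=\lceil\log_2M\rceil$ and $k_\ell=\min\{2^\ell,M\}$. Fix $v$, and let $A_\ell$ consist of the first $k_\ell$ tasks in a connected ordering from $v$.

**Upper bound in Theorem 1.** The vector $\bar\theta_{A_\ell}-\bar\theta_{A_{\ell+1}}$ has at most $2k_\ell s$ nonzero entries, and $\bar\theta_{[M]}$ has at most $s_0+Ms$. By Lemma 2, the estimates $\mathcal S_{k_\ell}(\bar z^{(1)}_{A_\ell}-\bar z^{(1)}_{A_{\ell+1}})$ and $\mathcal S_M(\bar z^{(1)}_{[M]})$ have errors at most $C\lambda\sqrt s$ and $C\lambda\sqrt{s_0/M+s}$, respectively. Their sum estimates $\theta_v$ with error at most
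$$
C\lambda(L_0+1)\sqrt{s_0/M+s}. \tag{6}
$$
Squaring and restoring $\tau^2\le Cq/n$ gives (3).

**Proof of Theorem 2.** Set $\hat\mu_{[M]}=\mathcal S_M(\bar z^{(1)}_{[M]})$. For $\ell=L_0-1,\dots,0$ and every set $A$ of size $k_\ell$, form the candidates
$$
\hat\mu_{A'}+\mathcal S_{k_\ell}(\bar z_A^{(1)}-\bar z_{A'}^{(1)}),\qquad A'\supset A,\quad |A'|=k_{\ell+1}.
$$
Let $\hat\mu_A$ be the candidate nearest to $\bar z_A^{(\ell+2)}$, and output $\hat\theta_v=\hat\mu_{\{v\}}$.

There are at most $M^{k_\ell}$ candidates, and they are independent of family $\ell+2$. Apply Lemma 3 to $A_\ell$, with the distinguished candidate given by $A'=A_{\ell+1}$. This yields
$$
\|\hat\mu_{A_\ell}-\bar\theta_{A_\ell}\|\le\|\hat\mu_{A_{\ell+1}}-\bar\theta_{A_{\ell+1}}\|+C\lambda\sqrt s.
$$
Summing gives (6) again. The lemmas were applied only along one deterministic chain per task, so the union bound of Section A covers them. ∎

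**Lower bound in Theorem 1.** Take $\sigma_v=1/2$ in the linear model. Consider two families, both valid for every connected $G$.

- All tasks share a vector with entries $\pm\alpha$ on the first $s_0$ coordinates and zeros elsewhere, where $\alpha^2=10^{-3}/(nM)$.
- Task $1$ is zero. The others have separate entries $\pm\alpha$ on the first $s$ coordinates and zeros elsewhere, where $\alpha^2=10^{-3}/n$.

The variance constraint holds because $n\ge s_0/M+s$. Flipping one sign gives Kullback–Leibler divergence at most $0.008$, hence total variation at most $0.1$. Under uniform signs, any estimator therefore gets an expected fraction at least $0.45$ of them wrong. For some parameter, more than a quarter are then wrong with probability above $0.1$. The resulting average losses are at least $cs_0/(nM)$ and $cs/n$, respectively. ∎

### C Proof of Theorem 3

#### C.1 Screening

**Lemma 4.** *We have $|\hat F|\le3Ms$ and $\max_{u,v}\|(\theta_u-\theta_v)_{\hat F^c}\|_{[1]}^2\le Cs\sqrt M\log^2N$.*

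*Proof.* Drop the superscript $(1)$, and let $P$ be the centring projection on $\mathbb R^M$. Put
$$
\beta_j=\sum_v\big(b_{v,j}^2+1-\Gamma_{v,jj}\big).
$$
Then $\sum_j\beta_j\le2M\lambda^2$. Call $j$ exceptional if $\beta_j>\lambda^2\sqrt M$. There are at most $2\sqrt M$ exceptional coordinates.

Write $Pz_{\cdot j}=m_j+\zeta_j$, where $m_j=P(\theta_{\cdot j}+b_{\cdot j})$. The vector $\zeta_j$ is centred Gaussian, with covariance at most $I$ and trace in $[M-1-\beta_j,M]$. Gaussian tails give $|\langle m_j,\zeta_j\rangle|\le\lambda\|m_j\|$. The weighted chi-square bound of Laurent and Massart (2000) places $\|\zeta_j\|^2$ within $2\lambda\sqrt M+2\lambda^2$ of that trace. Hence
$$
\tfrac12\|m_j\|^2-\beta_j-7\lambda^2\sqrt M\ \le\ \|Pz_{\cdot j}\|^2-M\ \le\ 2\|m_j\|^2+5\lambda^2\sqrt M.
$$

If $\theta_{\cdot j}$ is constant, then $\|m_j\|^2\le\beta_j$, so $j$ is selected only if it is exceptional. At most $Ms$ coordinates are nonconstant. This proves $|\hat F|\le3Ms$.

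If $j\notin\hat F$ is not exceptional, the lower inequality gives $\|P\theta_{\cdot j}\|^2\le C\lambda^2\sqrt M$. Take a connected ordering from $v$. For nonconstant $j$, let $a_j$ be the length of the longest initial segment on which coordinate $j$ is constant. Each value of $a_j$ occurs for at most $s$ coordinates.

Let $\theta^{\mathrm{av}}$ be the mean of all parameters. Then $a_j(\theta_{v,j}-\theta_j^{\mathrm{av}})^2\le\|P\theta_{\cdot j}\|^2$. Exceptional coordinates contribute at most $1$ each to the squared capped norm, so
$$
\|(\theta_v-\theta^{\mathrm{av}})_{\hat F^c}\|_{[1]}^2\le2\sqrt M+C\lambda^2\sqrt M\sum_{a<M}\frac sa .
$$
The triangle inequality completes the proof. ∎

#### C.2 Quality of the groups

Fix $F\in\{[d],\hat F\}$. Bars now denote the recursive averages of Section 2.2. A level-$\ell$ group has between $B^\ell$ and $(2B)^\ell$ tasks, and the last level has fewer than $B$ groups. Thus
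$$
L\le\sqrt{\log M},\qquad M<B(2B)^L. \tag{7}
$$
For groups at level $\ell$, define $\delta(A,A')=\|(\bar\theta_A-\bar\theta_{A'})_F\|_{[B^\ell]}$. Put $E=\lambda\sqrt{|F|}$.

**Lemma 5.** *If $A',A''\ne A$ and $\Delta(A,A')\le\Delta(A,A'')$, then $\delta(A,A')\le C(\delta(A,A'')+\sqrt E)$.*

*Proof.* Let $\psi(u)=\min\{u^2,1\}$, let $g$ be standard normal with density $\varphi$, and set $h(x)=\mathbb E\psi(x+g)-\mathbb E\psi(g)$. The function $h$ is smooth, even and bounded. It is strictly increasing in $|x|$, since each $\mathbb P(|x+g|>t)$ with $t>0$ is. Also
$$
h''(0)=\int_{-1}^1(1-u^2)^2\varphi(u)\,du>0.
$$
It follows that $c\psi\le h\le C\psi$.

Put $k=B^\ell$. The set $F$ and the level-$\ell$ partition are independent of family $\ell+4$. By (4) and Step 1,
$$
\sqrt{k/2}\,(\tilde z_A-\tilde z_{A'})=x+g'+e',
$$
where $x=\sqrt{k/2}\,(\bar\theta_A-\bar\theta_{A'})$, the vector $g'$ is standard Gaussian, and $\|e'\|\le3\lambda\sqrt k$. Since $\psi$ takes values in $[0,1]$ and is $2$-Lipschitz, Hoeffding's inequality gives
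$$
\Big|k\Delta(A,A')-|F|\,\mathbb E\psi(g)-\sum_{j\in F}h(x_j)\Big|\le\lambda\sqrt{|F|}+6\lambda\sqrt{k|F|}\le7kE.
$$
Moreover, $k^{-1}\sum_{j\in F}h(x_j)\asymp\delta(A,A')^2$. The term $|F|\,\mathbb E\psi(g)$ is the same for all pairs, so it cancels in the comparison. ∎

**Lemma 6.** *Let $r_\ell$ be the maximum of $\|(\theta_v-\bar\theta_A)_F\|_{[B^\ell]}$ over level-$\ell$ groups $A$ and $v\in A$. Then $r_\ell^2\le C^\ell(Bs+E)$.*

*Proof.* We have $r_0=0$. Let $\ell<L$, and fix a level-$\ell$ group $A$ and a task $v\in A$. The first $\min\{M,B(2B)^\ell\}$ tasks in a connected ordering from $v$ meet at least $B$ groups. Each such group $A''$ satisfies
$$
\delta(A,A'')\le2r_\ell+\sqrt{2^\ell Bs}.
$$
By Lemma 5, every group in the list of $A$ lies within $\delta$-distance
$$
R_\ell=C\big(r_\ell+\sqrt{2^\ell Bs}+\sqrt E\big)
$$
of $A$. Each cluster in Step 3 therefore has radius at most $2R_\ell$, so the children of a new group are pairwise within $4R_\ell$. Lemma 1 gives $r_{\ell+1}\le r_\ell+4\sqrt2R_\ell$. The claim follows by induction. ∎

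#### C.3 Completion of the proof

Let $\rho$ be the maximum of $\|\theta_v-\bar\theta_A\|_{[B^\ell]}$ over all levels $\ell$, groups $A$ at that level, and $v\in A$. Iterating (5) shows that, for any coordinate set $F'$ and whatever the partitions,
$$
\|(\theta_v-\bar\theta_A)_{F'}\|_{[B^\ell]}^2\le2^\ell\max_u\|(\theta_v-\theta_u)_{F'}\|_{[1]}^2. \tag{8}
$$
For the run with $F=[d]$, Lemma 6 and (8) with $F'=[d]$ give
$$
\rho^2\le C^{L+1}\min\{Ds,\ Bs+\lambda\sqrt d\}.
$$
For the run with $F=\hat F$, use Lemma 6 on $\hat F$ and (8) on its complement. Lemma 4 then gives
$$
\rho^2\le C^{L+1}\big(Bs+s\sqrt M\log^2N\big).
$$

In either run, Lemma 1 yields $\|\bar\theta_{A_\ell}-\bar\theta_{A_{\ell+1}}\|_{[B^\ell]}\le2\sqrt B\rho$. Since $\|\theta_v\|_0\le s_0+Ms$, (7) also yields
$$
\|\bar\theta_{A_L}\|_{[B^L]}\le\rho+\sqrt{2^LB(s_0/M+s)}.
$$
The partitions are independent of family $2$. Applying Lemma 2 to each term of (2),
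$$
\|\hat\theta_v(F)-\theta_v\|^2\le C\lambda^2(L+1)^2B\big(\rho^2+2^L(s_0/M+s)\big).
$$
By Lemma 3, the final selection adds at most $8\lambda$ to the smaller of the two error norms. Restore $\tau^2\le Cq/n$, and absorb $q$ and the powers of $B$, $L+1$ and $C^L$ into $e^{C\sqrt{\log M}}$. ∎

### D Proof of Theorem 4

We turn a planted block into one branch of a task graph and hide it among simulated branches with the same law. An estimator with small average error must then recover the planted branch.

If $\kappa_*\le sN^{3\varepsilon/4}$ infinitely often, Theorem 1 already rules out the stated rate. We may therefore assume $\kappa_*>sN^{3\varepsilon/4}$. Suppose that a polynomial-time estimator attains $r=N^{-\varepsilon}\kappa_*/n$.

**Step 1: parameters.** Let $s'=s$ if $s\ge\log^2N$, and $s'=1$ otherwise. Set
$$
K=\lceil\kappa_*N^{-\varepsilon/2}\rceil,\qquad T=\lceil8K/s'\rceil,\qquad k=\lceil TN^{\varepsilon/8}\rceil.
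$$
For large $N$ we have $K,T,k\ge N^{\varepsilon/4}$, $k\le10KN^{\varepsilon/8}/s'$ and $2T\le D$. We obtain a binary $m\times p$ matrix $H$ as follows.

Under Assumption 3(ii), take $m=\lfloor M/4\rfloor$, $p=d_*$ and a planted block of size $k\times K$. The size conditions hold with $\gamma=\varepsilon/4$.

Under Assumption 3(i), take $p=\lfloor\min\{d_*,sM\}N^{-\varepsilon/4}\rfloor$ and $m=\lceil pk/K\rceil$, so that $m\le M/4$ for large $N$. Start from a graph on $m+p$ vertices with planted clique size $k+K\le C\sqrt p\,N^{-\varepsilon/4}$. Let $H$ record the edges between the first $m$ vertices and the others.

In both cases, $H$ consists of fair bits under the null. Under the alternative it has ones on a random block $U\times V$ and independent fair bits elsewhere. The law of $(U,V)$ can be sampled efficiently. By hypergeometric concentration in case (i), and trivially in case (ii),
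$$
k/2\le|U|\le2k,\qquad K/2\le|V|\le2K \tag{9}
$$
except with probability $N^{-\omega(1)}$.

**Step 2: a branch.** Give every row and column an independent uniform level in $[T]$. Set $\omega_{ij}=1$ if column $j$ has a lower level than row $i$, and $\omega_{ij}=0$ if it has a higher level. Use an independent fair bit when the levels agree.

The *branch* is the collection of sets $S_i=\{j\in V:\omega_{ij}=1\}$ for $i\in U$. Call it good if (9) and the following two properties hold.

(a) Every $S_i$ can be joined to $\varnothing$ in at most $T$ steps through sets of the branch, with each step changing at most $s$ elements.

(b) At least $k/8$ of the sets have $K/8$ or more elements.

A branch is good with probability $1-N^{-\omega(1)}$. Property (b) follows from Chernoff bounds for the rows above level $T/2$ and the columns at or below it. For (a), note that each level receives at most $s'/4$ columns of $V$ in expectation, given (9).

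If $s'=s\ge\log^2N$, Chernoff bounds show that every level has at most $s/2$ columns of $V$ and at least two rows of $U$. Sets at equal or consecutive levels then differ in at most $s$ elements. Sets at level $1$ have at most $s/2$ elements. This gives (a).

If $s'=1$, let $t=\lceil\log N/\sqrt{\log\log N}\rceil$. Every level has at most $t$ columns of $V$, except with probability $T/t!=N^{-\omega(1)}$. Since $2^t=N^{o(1)}$, every pair consisting of a level and a subset of its columns in $V$ is realized by a row of $U$, except with probability
$$
T2^t\exp\{-k/(2^{t+1}T)\}=N^{-\omega(1)}.
$$
We can then delete elements one at a time, highest level first, while staying in the branch. This takes at most $|V|\le T$ steps.

**Step 3: Gaussian entries.** We use a bit-to-Gaussian transformation of the kind introduced by Ma and Wu (2015). Let $\eta=1/\log N$ and
$$
f(x)=\big(e^{\eta x-\eta^2/2}-1\big)\mathbf 1\{|x-\eta/2|\le1/(2\eta)\}.
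$$
Then $|f|<1$, and the reflection $x\mapsto\eta-x$ shows that $\int\varphi f=0$. Thus $P_1=\varphi(1+f)$ and $P_0=\varphi(1-f)$ are densities with average $\varphi$. Both can be sampled by rejection. Gaussian tails give $\mathrm{TV}(P_1,\mathcal N(\eta,1))=N^{-\omega(1)}$.

Draw $W_{ij}\sim P_{H_{ij}}$ if $\omega_{ij}=1$, and $W_{ij}\sim\mathcal N(0,1)$ otherwise. Under the alternative, condition on $U$, $V$ and $\omega$. Up to total variation $o(1)$, the rows of $W$ are independent with laws $\mathcal N(\eta\mathbf 1_{S_i},I_p)$, where $S_i=\varnothing$ for $i\notin U$.

**Step 4: simulated branches.** Sample $Q=\lfloor M/(4k)\rfloor$ further independent branches from the same law, aborting if one violates (9). For each of their sets $S$, append a row drawn from $\mathcal N(\eta\mathbf 1_S,I_p)$. There are now at most $3M/4$ rows. Add pure-noise rows to reach $M$, and permute all rows uniformly.

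**Step 5: task data.** For classification, pad each row $W_v$ to length $d$ with standard normal entries. Draw independent uniform signs $y_i$ and standard Gaussian vectors $g_i$, and set
$$
x_i=y_i\big(W_v/\sqrt n+g_i-\bar g\big),\qquad i\le n.
$$
This is a sample with parameter $\theta_v=\alpha\mathbf 1_{S_v}$, where $\alpha=\eta/\sqrt n$.

For linear regression, draw a standard Gaussian design and let $X'$ be its first $p$ columns. Since $p\le n$, we have $\|X'\|_{\mathrm{op}}\le3\sqrt n$ for all tasks, except with probability $Me^{-n/2}=o(1)$. Abort on that exception. Otherwise set
$$
Y=\frac{X'W_v}{6\sqrt n}+\xi',\qquad \xi'\sim\mathcal N\Big(0,\frac I4-\frac{X'X'^\top}{36n}\Big).
$$
Given the design, this is the linear model with $\sigma_v=1/2$ and $\theta_v=\alpha\mathbf 1_{S_v}$, where $\alpha=\eta/(6\sqrt n)$. The variance constraint holds because $\|\theta_v\|^2\le1/36$.

**Step 6: the test.** Run the estimator and put $\hat S_v=\{j\le p:\hat\theta_{v,j}>\alpha/2\}$. Reject the null if, for some $v$, we have $|\hat S_v|\ge K/10$ and at least $k/2$ rows of $H$ each have ones in at least three quarters of the columns $\hat S_v$. Since $m,p\ge N^{\varepsilon/4}$ and $n\le N^{O(1)}$, the test runs in time polynomial in $m+p$.

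Under the null, Hoeffding's inequality and a union bound over all submatrices bound the rejection probability by
$$
\sum_{a\ge K/10}p^a\,m^{\lceil k/2\rceil}\exp\{-a\lceil k/2\rceil/8\}=o(1).
$$

Under the alternative, we may assume at total variation cost $o(1)$ that the data follow the exact model and that all $Q+1$ branches are good. By (a), every task is within $T$ steps of a fixed zero task. Assumption 1 therefore holds with diameter at most $2T\le D$.

With probability at least $0.9$, the total squared error is at most $Mr$. On that event, at most one tenth of the branches have total error above $10Mr/(Q+1)\le40kr$. The branches are exchangeable, and the row permutation hides which one came from $H$. That branch thus has total error at most $40kr$ with probability at least $0.8$.

By (b), it then contains a task with $|S_v|\ge K/8$ and squared error at most $320r$. For this task,
$$
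|\hat S_v\,\triangle\,S_v|\le1280\,r/\alpha^2=o(K).
$$
Since $S_v\subseteq V$ and $H$ equals one on $U\times V$, the test rejects. Its two errors sum to at most $0.2+o(1)$, contradicting Assumption 3. ∎

**Proof of Remark 3.** When $s\ge\log^2N$, every level of every branch contains at least two rows, with probability $1-o(1)$. Ascend a branch using one row per level, then descend through all its remaining rows. Consecutive sets differ in at most $s$ elements, and the first and last have at most $s/2$ elements. Concatenating the branches and the zero tasks gives a valid path through all $M$ tasks. ∎
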